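# Optimal Unions of Intervals in Labeled Data: Tight Hull Bounds for Convex Quality Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary feature on a numeric attribute is usually a threshold or a single interval. We ask what it costs to allow a union of any number of intervals, and to let the quality measure charge for that number. If the measure is jointly convex in the class counts and the number of intervals, only the vertices of a certain polytope need to be scored. We prove that for $N$ examples and any fixed number $c\ge2$ of classes, the worst-case number of vertices is $\Theta(N^{c^2/(c+1)})$. The upper bound improves the exponent $c(c+1)/(c+2)$ given by Andrews' theorem, through a new inequality for polytopes whose sections at integer heights are lattice polytopes. For a binary target we find an optimal union in $O(N^{4/3}\log N)$ time, if the measure can be evaluated in constant time. A deterministic algorithm that learns about the measure only by scoring features needs $\Omega(N^{4/3})$ evaluations in the worst case. The vertex bound also gives the worst-case size of the Newton polytope of a two-state hidden Markov model.

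**Keywords:** Binary features, subgroup discovery, numeric data, convex hulls, coverage space, lattice polytopes, hidden Markov models

## 1. Introduction

Decision trees and subgroup descriptions are built from conditions on single attributes. Richer conditions fit the data better, but they may be harder to find. Mampaey et al. [2015] showed that for a binary target and a convex quality measure, the step from thresholds to intervals is free: the best interval is found in linear time. The reason is that the class counts of all candidates have a convex hull with only $O(N^{2/3})$ vertices.

One interval is not always enough. If an infection is dangerous mainly for infants and the elderly, the natural condition is

$$\mathit{Age}\in\ ]0,3]\ \cup\ ]70,100].$$

The number of pieces is not known beforehand. It cannot be free of charge either, since an unrestricted union treats the attribute as nominal and simply memorizes the labels. The quality measure should therefore depend on the number $k$ of intervals as well as on the class counts. Examples are information gain minus a multiple of $k$, and information gain minus the description length of the endpoints.

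This adds one axis to coverage space. **How large does the convex hull become when the number of intervals is one of its coordinates?**

The new axis has length of order $N$, so one might expect it to cost as much as an extra class can. We show that it costs less, and we determine the exact order for every fixed $c\ge2$ (Properties 2 and 3). The table lists exponents of $N$.

| Bound | $c=2$ | $c=3$ | general $c$ |
|---|---|---|---|
| Mampaey et al., Corollary 1, in dimension $c+1$ | $5/3$ | $8/3$ | $c-1/3$ |
| Andrews' theorem in dimension $c+1$ | $3/2$ | $12/5$ | $c(c+1)/(c+2)$ |
| This article (tight) | $4/3$ | $9/4$ | $c^2/(c+1)$ |

For a binary target we obtain two further results. With at most $K$ intervals, the worst case is $\Theta(N^{2/3}\min\{K,N^{2/3}\})$ vertices (Property 4). Moreover, the hull can be built in $O(N^{4/3}\log N)$ time (Property 5).

Sections 2 and 3 cover earlier work and notation. Section 4 proves the geometric inequality, and Section 5 derives the hull bounds. Section 6 gives the algorithm, a lower bound on evaluations, and the application to hidden Markov models. Section 7 concludes.

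## 2. Related Work

**Intervals and their unions.** Hull-based algorithms for one interval are due to Bernholt et al. [2009] and Mampaey et al. [2015]. Jo and Köppl [2026] prove a tight $\Theta(N^{2/3})$ bound for one interval in a binary array. Unions of intervals have been optimized for a given linear score [Brin et al., 2003; Csűrös, 2004], which amounts to probing our polytope in a single direction. Multi-way splits [Elomaa and Rousu, 2004] score each bin separately, whereas a union is scored on its pooled counts.

**Parametric inference.** Pachter and Sturmfels [2004a] used the theorem of Andrews [1963] to bound the number of optimal explanations of an observation in a graphical model. To our knowledge, this method gives the best previous bound for our polytope. They also introduced polytope propagation [2004b], of which our algorithm is a divide-and-conquer instance. Elizalde and Woods [2007] count inference functions, that is, maps from all observations to their explanations. We count explanations of one observation.

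**Techniques.** The tail exchange in Lemma 2 is the standard argument for Monge path problems [Aggarwal et al., 1994]. Charging a vertex to the volume it adds is familiar from work on Andrews' theorem [Reisner et al., 2001]; see Dillon [2026] for a recent proof of that theorem. Liu [2011] studied volumes and Ehrhart polynomials of polytopes with integral sections. We have not found Property 1 in the literature. Lemma 4 is an affine variant of the count of subspaces spanned by lattice points in Bárány et al. [2001], and we prove the version we need. Property 4 uses the convex chain of Jarník [1926].

## 3. Preliminaries and Notation

The data has $N$ examples in $c\ge2$ classes. All implied constants depend only on $c$. The candidate split points divide a numeric attribute into $t$ nonempty *base intervals*, with class count vectors $x_1,\dots,x_t\in\mathbb Z_{\ge0}^c$.

**Definition 1.** A *union* is a set $U\subseteq\{1,\dots,t\}$. Its *runs* are its maximal sets of consecutive indices, and $k(U)$ is their number. Its count vector is $n(U)=\sum_{i\in U}x_i$, and its *stamp point* is $\sigma(U)=(n(U),k(U))$. We write $P\subset\mathbb R^{c+1}$ for the convex hull of all stamp points, and $P_{\le K}$ for the hull of those with $k(U)\le K$.

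A *convex quality measure* is a convex function $\varphi$ on $P$. It attains its maximum at a vertex. One example is

$$\varphi(n,k)=N\cdot IG(n)-\log\binom{t+1}{2k},$$

where $IG$ is information gain and the binomial coefficient counts the unions with $k$ runs. The second term is convex in $k$ because the Gamma function is log-convex.

We write $CH$ for convex hull and $\oplus$ for Minkowski sum. A *lattice polytope* has integer vertices. We use three classical results.

- **Andrews' theorem.** A full-dimensional lattice polytope of volume $V$ in $\mathbb R^c$ has $O(V^{(c-1)/(c+1)})$ vertices.
- **The Brunn–Minkowski inequality.** The function $\mathrm{vol}^{1/c}$ is concave under Minkowski combinations of convex bodies in $\mathbb R^c$.
- **Minkowski's second theorem.** A lattice of rank $c-1$ and determinant $D$ contains $c-1$ linearly independent vectors whose lengths have product $O(D)$.

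## 4. Convex Hulls with Lattice Sections

**Definition 2.** A sequence $C_0,\dots,C_m$ of nonempty lattice polytopes in $\mathbb R^c$ is *concave* if $C_{k-1}\oplus C_{k+1}\subseteq2C_k$ for $0<k<m$. Its *stack* is $CH\big(\bigcup_k C_k\times\{k\}\big)$.

For instance, if all sections of a polytope at integer heights are lattice polytopes, then they form a concave sequence.

**Lemma 1.** Let $A\subseteq B$ be full-dimensional polytopes with vertices in $\frac12\mathbb Z^c$. At most $2^cc!\,(\mathrm{vol}\,B-\mathrm{vol}\,A)$ vertices of $B$ lie outside $A$.

*Proof.* Add these vertices to $A$ one at a time, taking the convex hull after each. Every added point is extreme in $B$, so it lies outside the current hull, and the volume strictly increases. All volumes that occur are multiples of $1/(2^cc!)$. □

**Property 1.** The stack of a concave sequence of full-dimensional lattice polytopes in $\mathbb R^c$, each of volume at most $V$, has $O(V^{c/(c+1)})$ vertices, whatever the length of the sequence.

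*Proof.* Every vertex of the stack has the form $(v,k)$ with $v$ a vertex of $C_k$. Let $h_k$ be the number of vertices at height $k$, and put $L=\lceil V^{1/(c+1)}\rceil$.

By Andrews' theorem, the at most $2L$ heights with $k<L$ or $k>m-L$ contribute

$$O\big(L\,V^{(c-1)/(c+1)}\big)=O\big(V^{c/(c+1)}\big)$$

vertices.

Now let $L\le k\le m-L$, and put $M_k=\frac12(C_{k-1}\oplus C_{k+1})\subseteq C_k$. If $v\in M_k$, then $(v,k)$ is the midpoint of two points of the stack at different heights, so it is not a vertex. Lemma 1 therefore gives

$$h_k\le 2^cc!\,(\mathrm{vol}\,C_k-\mathrm{vol}\,M_k).\tag{1}$$

Write $r_k=(\mathrm{vol}\,C_k)^{1/c}$, $R=V^{1/c}$ and $d_k=2r_k-r_{k-1}-r_{k+1}$. For every $0<k<m$, the Brunn–Minkowski inequality yields

$$r_k\ \ge\ (\mathrm{vol}\,M_k)^{1/c}\ \ge\ \tfrac12(r_{k-1}+r_{k+1})=r_k-\tfrac12d_k .$$

Hence the sequence $(r_k)$ is concave, and

$$\mathrm{vol}\,C_k-\mathrm{vol}\,M_k\le r_k^c-(r_k-\tfrac12d_k)^c\le\tfrac c2R^{c-1}d_k.\tag{2}$$

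The second differences telescope. By concavity, and since $0\le r_k\le R$,

$$\sum_{k=L}^{m-L}d_k=(r_L-r_{L-1})+(r_{m-L}-r_{m-L+1})\le\frac{r_L-r_0}{L}+\frac{r_{m-L}-r_m}{L}\le\frac{2R}{L}.\tag{3}$$

By (1)–(3), the middle heights contribute $O(V/L)=O(V^{c/(c+1)})$ vertices. □

## 5. Unions of Intervals

### 5.1. Upper Bound

The algorithm will need the bound for slightly more general families. A *constrained family* consists of all unions that include some prescribed base intervals and exclude some others. The prescription may be empty.

**Lemma 2.** Let $U,U'$ belong to a constrained family, and let $j$ be an integer with $k(U)\le j\le k(U')$. Then the family contains $Y,Y'$ with $k(Y)=j$ and $\sigma(Y)+\sigma(Y')=\sigma(U)+\sigma(U')$. They can be found in $O(t)$ time.

*Proof.* Let $u_0,\dots,u_{t+1}$ be the indicator sequence of $U$, padded with $u_0=u_{t+1}=0$. Let $b_i(U)$ be the number of changes of value in $u_0,\dots,u_i$. Then $b_{t+1}(U)=2k(U)$ and $b_i(U)\equiv u_i\pmod 2$.

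The difference $b_i(U')-b_i(U)$ moves from $0$ to $2(k(U')-k(U))$ in steps of size at most one. At some index $i$ it equals $2(j-k(U))$. This number is even, so $u_i=u'_i$.

Let $Y$ follow $U'$ up to index $i$ and $U$ afterwards, and let $Y'$ do the opposite. No change of value is created at the splice, so $k(Y)=j$ and $k(Y)+k(Y')=k(U)+k(U')$. At each index, $Y$ and $Y'$ take the same two values as $U$ and $U'$. This preserves the prescription and the sum of the count vectors. □

**Property 2.** For any constrained family and any $K\ge1$, the stamp points of its members with at most $K$ runs have a hull with

$$O\big(N^{c(c-1)/(c+1)}\min\{K,\ N^{c/(c+1)}\}\big)$$

vertices. In particular, $P$ has $O(N^{c^2/(c+1)})$ vertices.

*Proof.* Let $C_k$ be the hull of the count vectors of the members with exactly $k$ runs. By Lemma 2, the nonempty $C_k$ with $k\le K$ have consecutive indices and form a concave sequence. The hull in question is its stack.

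Replace each $C_k$ by $C_k\oplus[0,1]^c$. The sequence remains concave, and its members become full-dimensional with volume at most $(N+1)^c$. The stack is replaced by its Minkowski sum with a cube, which has at least as many vertices. Property 1 gives the bound $O(N^{c^2/(c+1)})$. Andrews' theorem, applied to each of the at most $K+1$ heights, gives $O(KN^{c(c-1)/(c+1)})$. □

### 5.2. Lower Bound

Let every base interval hold one example, so that the data is a word over $\{1,\dots,c\}$. Give letter $i$ the weight $w_i$, and define the *score* of $U$ as $\langle w,n(U)\rangle-\gamma k(U)$. If $U$ is the only union of maximum score, then $\sigma(U)$ is a vertex of $P$, and no other union has that stamp point. It therefore suffices to find many unions that are unique optima for some $(w,\gamma)$.

Let $Q$ be a large integer, and put

$$g=9cQ,\qquad B=\big([2Q,3Q]^{c-1}\times[0,Q]\big)\cap\mathbb Z^c .$$

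For each $s\in B$, choose a word $T_s$ with count vector $s$ in which the letter $c$ is not first, is not last, and never occurs twice in a row. This is possible since $s_c<s_1$. We call $T_s$ a *tooth*. A *gap* is a word of at least $g$ copies of the letter $c$.

Our word lists all teeth, with a gap before, between and after them. With gaps of length $g$, its length is $O(Q^{c+1})$.

We fix $w_c=-1$ and let the other parameters range over the open box

$$W=\{(w_1,\dots,w_{c-1},\gamma):\ 2<w_i<3,\ 1<\gamma<g\}.$$

For these weights, every $s\in B$ satisfies $3Q<\langle w,s\rangle<g$.

**Lemma 3.** For parameters in $W$, every optimal union consists of whole teeth. Hence, if $\langle w,s\rangle\ne\gamma$ for all $s\in B$, the unique optimum consists of the teeth with $\langle w,s\rangle>\gamma$.

*Proof.* Let $U$ be optimal. No run begins or ends with the letter $c$, since deleting that letter would raise the score. No run contains a gap, since deleting the gap would gain at least $g$ and cost at most $\gamma$. So every run lies inside a tooth.

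Suppose that $U$ meets a tooth but does not contain it, and consider a maximal missing piece of that tooth. Adding this piece does not increase $k(U)$. If it has $p\ge1$ letters other than $c$, then it has at most $p+1$ letters $c$, and its weight exceeds $2p-(p+1)\ge0$. Otherwise it is a single letter $c$ between two runs, and adding it gains $\gamma-1>0$. Both cases contradict optimality.

A union of whole teeth has score $\sum(\langle w,s\rangle-\gamma)$, summed over its teeth, which gives the second claim. □

Let $\mathcal A$ be the arrangement of the hyperplanes $\gamma=\langle w,s\rangle$, $s\in B$, in the parameter space $\mathbb R^c$. By Lemma 3, different open cells of $\mathcal A$ that meet $W$ give different vertices of $P$.

**Lemma 4.** The arrangement $\mathcal A$ has $\Omega(Q^{c^2})$ vertices in $W$.

*Proof.* Put $q=\lfloor\varepsilon Q^{c-1}\rfloor$, with a constant $\varepsilon>0$ to be chosen. Consider the primitive integer vectors

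$$a=(a_1,\dots,a_{c-1},-p),\qquad q<p\le2q,\qquad 2p<a_i<3p .$$

Primitive vectors have density $1/\zeta(c)$, so there are $\Omega(q^c)$ of them. Each has $\|a\|_\infty\le6q$.

*Discarding vectors.* Put $\rho=\delta q^{1/(c-1)}$ with $0<\delta\le1$. Call $a$ *bad* if $\langle a,x\rangle=0$ for some primitive $x\in\mathbb Z^c$ with $\|x\|_\infty\le\rho$.

Fix such an $x$, with $|x_j|=\|x\|_\infty=m\le q$. A vector $a$ orthogonal to $x$ is determined by its coordinates other than $a_j$. These satisfy a linear congruence modulo $m$, which has $m^{c-2}$ solutions because $x$ is primitive. So $x$ accounts for at most $m^{c-2}(13q/m)^{c-1}=O(q^{c-1}/m)$ bad vectors.

There are $O(m^{c-1})$ choices of $x$ for each $m$. The number of bad vectors is thus $O(q^{c-1}\rho^{c-1})=O(\delta^{c-1}q^c)$. We fix $\delta$, depending only on $c$, so that $\Omega(q^c)$ vectors are not bad.

*Short vectors in $a^\perp$.* Suppose that $a$ is not bad. The lattice $a^\perp\cap\mathbb Z^c$ has determinant $\|a\|_2=O(q)$, and all its nonzero vectors are longer than $\rho$. By Minkowski's second theorem, it contains independent vectors $u_1,\dots,u_{c-1}$ of length $O(q/\rho^{c-2})=O(q^{1/(c-1)})$. We now fix $\varepsilon$ so small that these lengths are at most $Q/(4c)$.

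*Producing vertices.* Let $z$ be the center of the box that defines $B$, and let $b$ be an integer with $|b-\langle a,z\rangle|\le pQ/4$. Changing the last coordinate of $z$ by at most $Q/4$ gives a real point $y$ with $\langle a,y\rangle=b$.

Since $a$ is primitive, the equation $\langle a,s\rangle=b$ has an integer solution. By adding integer multiples of the $u_i$, we can choose a solution $s$ within distance $\frac12\sum_i\|u_i\|_2$ of $y$. The points $s,s+u_1,\dots,s+u_{c-1}$ are then within $Q/4$ of $y$, so they belong to $B$.

These points affinely span the hyperplane $\langle a,\cdot\rangle=b$. The $c$ corresponding members of $\mathcal A$ therefore meet exactly in the point $(w,\gamma)=(a/p,\,b/p)$. It lies in $W$, because $\gamma=\langle w,s\rangle$.

Different pairs $(a,b)$ give different points, since $a$ is primitive. There are $\Omega(qQ)$ choices of $b$ for each $a$, for a total of $\Omega(q^{c+1}Q)=\Omega(Q^{c^2})$. □

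**Property 3.** For every fixed $c\ge2$, the maximum number of vertices of $P$ over datasets with $N$ examples is $\Theta(N^{c^2/(c+1)})$.

*Proof.* The upper bound is Property 2. For the lower bound, take $Q=\Theta(N^{1/(c+1)})$ such that our word has length at most $N$, and extend its last gap to reach length $N$.

Choose a linear function $f$ on the parameter space that is not constant on any line of $\mathcal A$. Given a vertex $v\in W$ of $\mathcal A$, take $c$ independent hyperplanes through $v$. On one of the simplicial cones they define, $f$ is uniquely minimized at $v$. Some cell of $\mathcal A$ lies in that cone and has $v$ in its closure. This cell meets $W$, because $W$ is open. It also determines $v$, as the minimizer of $f$ on its closure.

So at least $\Omega(Q^{c^2})$ cells meet $W$, by Lemma 4, and each gives its own vertex of $P$. □

### 5.3. A Limit on the Number of Intervals

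For a binary target, we can follow the whole transition from $N^{2/3}$ to $N^{4/3}$.

**Property 4.** For $c=2$ and $K\ge1$, the maximum number of vertices of $P_{\le K}$ is $\Theta(N^{2/3}\min\{K,N^{2/3}\})$.

*Proof.* The upper bound is Property 2. For the lower bound, take $Q=\Theta(N^{1/3})$ and $K'=\min\{K,Q^2\}$.

List the $r=\Theta(Q^2)$ reduced fractions $\beta_j/\alpha_j\in\ ]2,3[$ with $\beta_j\le Q$ in increasing order. Let $D_j$ consist of $\beta_j$ letters $2$ followed by $\alpha_j$ letters $1$. Let $J$ consist of $g$ letters $1$ followed by $D_1\cdots D_r$. Our word consists of $J$ and $K'-1$ different teeth, separated by gaps. Its length is $O(Q^3)$, and we pad it as before.

Take $Q<\gamma<g$, and take $w_1\in\ ]2,3[$ different from all the fractions. As in Lemma 3, each run of an optimal union lies inside $J$ or inside a tooth, and the teeth are selected as before.

Split $J=J^+J^-$, where $J^-$ consists of the blocks $D_j$ of negative weight. A block of positive weight has only positive suffixes. A block of negative weight has only negative prefixes, and its letters $1$ weigh less than $Q$ in total. It follows that:

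- $J^+$ weighs more than $\gamma$, its nonempty prefixes and suffixes have positive weight, and its subintervals weigh at least $-Q$;
- the nonempty prefixes of $J^-$ have negative weight, and its subintervals weigh less than $Q$.

By the second item, removing $J^-$ improves any union that meets it. By the first, an optimal union then meets $J^+$ and has no missing piece in it. So it meets $J$ exactly in $J^+$.

There are $r+1$ possibilities for $J^+$. For each, choose $w_1$ so that the teeth have distinct weights, and vary $\gamma$. This gives $K'$ unique optima, each with at most $K$ runs. Altogether we obtain $(r+1)K'$ vertices. □

## 6. Finding an Optimal Union

### 6.1. Algorithm

Let $X$ be a block of consecutive base intervals, and let $a,b\in\{0,1\}$. Write $P^{ab}(X)$ for the hull of the stamp points of the unions in $X$ whose indicator sequence begins with $a$ and ends with $b$.

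When two blocks are concatenated, two runs fuse exactly when both base intervals at the junction are selected. With $e=(0,\dots,0,1)$, this gives

$$P^{ab}(YZ)=CH\Big(\bigcup_{a',b'\in\{0,1\}}\big(P^{aa'}(Y)\oplus P^{b'b}(Z)\big)-a'b'e\Big).\tag{4}$$

**Algorithm 1:** BestUnion$(x_1,\dots,x_t,\varphi)$

1. Compute the four polytopes $P^{ab}$ of the whole attribute recursively.
   - For a single base interval $x$, return $P^{00}=\{0\}$, $P^{11}=\{(x,1)\}$ and $P^{01}=P^{10}=\emptyset$.
   - Otherwise, write the block as $YxZ$, where $x$ is a base interval and each of $Y,Z$ holds at most half of the block's examples. Recurse on the nonempty parts and combine them by (4).
2. Compute $P=CH(\bigcup_{a,b}P^{ab})$.
3. Evaluate $\varphi$ at the vertices of $P$, and return a union that realizes the best one.

Each vertex stores pointers to the two vertices from which it was formed, so its union can be recovered in $O(t)$ time.

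#### 6.1.1. Complexity analysis

**Property 5.** For a binary target and a convex measure that can be evaluated in constant time, an optimal union can be found in $O(N^{4/3}\log N)$ time. The same holds under a limit of $K$ intervals.

*Proof.* Consider a block with $N'$ examples. Every polytope in (4), including each intermediate Minkowski sum, is a translate of the hull of a constrained family. By Property 2 it has $O(N'^{4/3})$ vertices. It lies in $\mathbb R^3$, so it has that many faces in total.

The normal fan of a Minkowski sum is the overlay of the fans of the summands [Guibas and Seidel, 1987]. In $\mathbb R^3$ this is an overlay of planar maps, which takes $O(m\log m)$ time when input and output have size $O(m)$ [de Berg et al., 2008, Chapter 2]. The hull of $m$ points in $\mathbb R^3$ takes the same time [Preparata and Shamos, 1985]. The block thus costs $O(N'^{4/3}\log N)$.

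The blocks at depth $j$ are disjoint, and those that are split further hold at most $N/2^j$ examples each. Together they cost $O(2^{-j/3}N^{4/3}\log N)$. Summing over $j$ gives the bound.

With a limit $K$, we maximize over the vertices of $P\cap\{k\le K\}$. Each new vertex is the point where an edge $[\sigma(U),\sigma(U')]$ of $P$ crosses height $K$. Apply Lemma 2 with $j=K$. The points $\sigma(Y)$ and $\sigma(Y')$ lie in $P$ and their midpoint is on the edge, so both lie on the edge. Hence $Y$ realizes the new vertex. We need to construct $Y$ only for the best vertex. □

For fixed $c\ge3$, we can form all pairwise sums in (4) and remove non-vertices by linear programming. Algorithm 1 then runs in polynomial time and evaluates $\varphi$ only $O(N^{c^2/(c+1)})$ times.

### 6.2. The Number of Evaluations

This number cannot be lowered in general, even when the charge per interval is known and linear.

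**Property 6.** Suppose that a deterministic algorithm maximizes $\psi(n(U))-k(U)$ for every convex $\psi$, and learns about $\psi$ only by evaluating it at count vectors of unions. Then it needs $\Omega(N^{c^2/(c+1)})$ evaluations in the worst case.

*Proof.* Take the dataset of Property 3. Let $\psi_0(n)=\min\{k:(n,k)\in P\}$, extended to $\mathbb R^c$ as a maximum of finitely many affine functions. With $\psi=\psi_0$, no union has positive quality.

Each vertex $v=(n_v,k_v)$ constructed in Section 5.2 is the unique maximizer over $P$ of a score with $\gamma>0$. So the affine function

$$f_v(n)=k_v+\langle w,n-n_v\rangle/\gamma$$

equals $\psi_0$ at $n_v$ and is strictly smaller at every other count vector. In particular $k_v=\psi_0(n_v)$, so the vectors $n_v$ are distinct.

For small $\eta>0$, the convex function $\psi_v=\max\{\psi_0,f_v+\eta\}$ differs from $\psi_0$ at no count vector other than $n_v$. It makes $v$ the only optimal stamp point. If the algorithm, run on $\psi_0$, leaves both $n_v$ and $n_{v'}$ unevaluated, it gives the same answer for $\psi_v$ and $\psi_{v'}$, and one of these answers is wrong. □

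### 6.3. Two-State Hidden Markov Models

Consider a homogeneous hidden Markov model with two states, and an observed word of length $N$ over $c$ letters. The log-probability of a hidden path, jointly with the word, is a linear function of its *statistic*: the initial state, the transition counts and the emission counts. The convex hull of the statistics is the *Newton polytope* of the word [Pachter and Sturmfels, 2004a]. Whatever the parameters, some most probable path has its statistic at a vertex.

**Corollary 1.** For fixed $c\ge2$, the maximum number of vertices of this Newton polytope is $\Theta(N^{c^2/(c+1)})$. For $c=2$, the joint likelihood can be maximized globally over parameters and hidden paths, which is the objective of Viterbi training, with $O(N^{4/3}\log N)$ arithmetic operations and logarithms.

*Proof.* Identify a path with the set $U$ of positions in state $1$, and let $a,b$ be its first and last states. The transitions $01$, $10$ and $11$ occur $k-a$, $k-b$ and $|U|-k$ times. So for fixed $a,b$, the statistic is an affine function of $\sigma(U)$.

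The Newton polytope is therefore the hull of affine images of the four polytopes $P^{ab}$, and Property 2 gives the upper bound. It also projects linearly onto $P$, since $k$ is $a$ plus the number of transitions $01$. Property 3 gives the lower bound.

The log-likelihood maximized over the parameters is a supremum of linear functions of the statistic, hence convex. It is evaluated by substituting the empirical frequencies. It therefore suffices to score the vertices of the four polytopes computed in step 1 of Algorithm 1. □

## 7. Conclusions

Letting a convex quality measure choose the number of intervals gives a hull with $\Theta(N^{c^2/(c+1)})$ vertices in the worst case, for every fixed $c\ge2$. The improvement over Andrews' bound has a single source: the sections at integer numbers of intervals are themselves lattice polytopes. For a binary target, the resulting algorithm is optimal up to a logarithmic factor among deterministic methods that access the measure only by scoring features.

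Our lower bounds do not exclude faster algorithms for a particular measure. For $c\ge3$ we match the number of evaluations but not the running time. The exact exponent for models with three or more hidden states, where the exchange in Lemma 2 is unavailable, is also left open.
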